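# On the Solvability of an Eigenvector-Dependent Nonlinear Eigenvalue Problem beyond the Contraction Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complex nonlinear eigenvalue problem $H(V)V=V\Lambda$, where the Hermitian matrix $H(V)$ depends only on the column space of $V\in\mathbb C^{n\times k}$. We assume a uniform gap $\delta$ above the $k$th eigenvalue and a Lipschitz-like condition with constant $\xi$, whose two sides may be measured in any two unitarily invariant norms. The norms determine an explicit ratio $q$, and the self-consistent field (SCF) map is a contraction if $\delta>\xi\max q$. We prove that $\delta>\xi\min q$ already guarantees a solution. The solution is then unique if, at every solution, $H$ is differentiable and the SCF Jacobian has no real eigenvalue in $[1,\infty)$. For this uniqueness statement the threshold is exact for all $1\le k<n$. For existence it is exact when $n=2k$ or $k(n-k)$ is odd; in the other dimensions existence follows from a theorem of Lin. The two thresholds can differ by the factor $\min\{k,n-k\}$. The main tool is a sharp lower bound on the stretching of self-maps of the Grassmann manifold.

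**Keywords.** Nonlinear eigenvalue problem, self-consistent field iteration, unitarily invariant norm, Lefschetz number, Morse theory

**AMS subject classifications.** 15A18, 65H17, 47J10, 55M20, 58E10

## 1 Introduction

Let $1\le k<n$, and let $H(V)\in\mathbb C^{n\times n}$ be a Hermitian matrix that depends on $V\in\mathbb C^{n\times k}$, $V^{\rm H}V=I_k$. The eigenvector-dependent nonlinear eigenvalue problem (NEPv) is

$$H(V)V=V\Lambda. \tag{1.1}$$

We call $V$ a *solution* if (1.1) holds and the eigenvalues of $\Lambda$ are the $k$ smallest eigenvalues of $H(V)$. We assume that

$$H(VQ)=H(V)\quad\text{for all unitary }Q\in\mathbb C^{k\times k}, \tag{1.2}$$

and we identify solutions with the same column space. Such problems arise in electronic structure calculations and in dimension reduction; see [6, 7].

We work under the following two hypotheses, imposed for all $V$ and $\widetilde V$:

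$$\|H(V)-H(\widetilde V)\|_{\rm a}\le \xi\,\|\sin\Theta(V,\widetilde V)\|_{\rm b}, \tag{1.3}$$

$$\lambda_{k+1}(H(V))-\lambda_k(H(V))\ge\delta>0. \tag{1.4}$$

Here $\|\cdot\|_{\rm a}$ and $\|\cdot\|_{\rm b}$ are unitarily invariant norms, and $\Theta$ is the diagonal matrix of canonical angles.

Cai, Zhang, Bai and Li [6, Theorem 1] assume (1.4) and two instances of (1.3). One has the same unitarily invariant norm on both sides, with constant $\xi_{\rm ui}$. The other has the spectral norm on both sides, with constant $\xi_2$. They prove that there is a unique solution if

$$\delta>\xi_{\rm ui}+\xi_2, \tag{1.5}$$

by showing that the map underlying the self-consistent field (SCF) iteration is a contraction. Truhar and Li [20] gave a counterpart based on relative perturbation theory. Cai, Jia and Bai [5] studied the persistence of a solution under perturbation, and Bai, Li and Lu [1] determined the local convergence rate of SCF.

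A recent advance in topology also bears on the problem. Lin [15] completed Hoffman's classification [12] of the cohomology endomorphisms of complex Grassmann manifolds, and so proved O'Neill's conjecture on their fixed point property. It follows that continuity and (1.4) suffice for existence unless

$$n=2k\quad\text{or}\quad k(n-k)\text{ is odd}. \tag{1.6}$$

We call the pairs $(n,k)$ in (1.6) *exceptional*. The fixed point property gives no existence result for these pairs, and no uniqueness result for any pair.

In the first part of this paper we determine the exact thresholds that replace (1.5), for every pair of norms and every $(n,k)$. Roughly speaking, a contraction argument needs the gap to dominate the nonlinearity for *every* pattern of canonical angles. We show that domination for *one* pattern suffices for existence, and reduces uniqueness to a local test at the solutions. For example, it is enough to have the spectral norm condition of [6] for changes of a single column of $V$, together with $\delta>\xi$. The exact contraction threshold for that class of problems is $\min\{k,n-k\}\,\xi$.

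In the second part we prove the geometric theorem behind this result. A self-map of the Grassmann manifold that is nonzero on second cohomology cannot have a smaller Lipschitz constant than the identity, whichever two unitarily invariant metrics are placed on the domain and the range. To our knowledge this is new. Bounding Lipschitz constants through the length filtration of a loop space is an idea of Gromov [11]. We use the cycles of Bott and Samelson [3], together with the fact that invariant Finsler metrics on a symmetric space have the same geodesics (see Szabó [19]). Cycles of this kind have been used for the Hofer length by Savelyev [18].

Section 2 collects preliminary results. Section 3 contains the existence and uniqueness theorem, and section 4 proves the geometric theorem. Two applications are given in section 5 and concluding remarks in section 6.

**Notation.** We put $\ell=n-k$ and $r=\min\{k,\ell\}$. The set of $n\times k$ complex matrices with orthonormal columns is $\mathbb U^{n\times k}$. The Grassmann manifold $\mathscr G=\mathscr G_k(\mathbb C^n)$ is identified with the set of orthogonal projectors $P=VV^{\rm H}$, and we write $H(P)$ for $H(V)$. Eigenvalues are in nondecreasing order, $|x|_p$ is the $p$-norm of a vector, and $e_j$ is the $j$th unit vector. Homology $\mathsf H_*$ and cohomology $\mathsf H^*$ have rational coefficients.

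## 2 Preliminaries

**Norms and angles.** Unitarily invariant norms are extended to all matrix sizes by padding with zeros. A *gauge* is a norm on $\mathbb R^r$ that is invariant under permutations and sign changes of the coordinates.

Two points $P,Q\in\mathscr G$ have at most $r$ nonzero canonical angles. Let $\theta(P,Q)\in[0,\pi/2]^r$ be the vector of the $r$ largest. For every gauge $g$,

$$d_g(P,Q)=g(\sin\theta(P,Q))$$

is a metric on $\mathscr G$ [17]. We write $d_1$ when $g=|\cdot|_1$.

The norms in (1.3) define the gauges

$$\alpha(x)=\|\mathrm{Diag}(x,x)\|_{\rm a},\qquad \beta(x)=\|\mathrm{Diag}(x)\|_{\rm b}.$$

The nonzero singular values of $P-Q$ are the nonzero entries of $\sin\theta(P,Q)$, each taken twice. Hence $\|P-Q\|_{\rm a}=d_\alpha(P,Q)$. Set

$$q(x)=\frac{\beta(x)}{\alpha(x)},\qquad q_{\min}=\min_{x\ne0}q(x),\qquad q_{\max}=\max_{x\ne0}q(x). \tag{2.1}$$

The function $P\mapsto -H(I-P)$ on $\mathscr G_\ell(\mathbb C^n)$ defines an equivalent problem with the same constants. *In all proofs we therefore assume $k\le\ell$*, so that $r=k$.

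**Perturbation of Hermitian matrices.** The next lemma combines two applications of the Davis–Kahan $\sin\Theta$ theorem [8].

**Lemma 1.** *Let $A$ and $\widetilde A$ be Hermitian matrices whose $k$th and $(k+1)$st eigenvalues differ by at least $\delta>0$. Let $P$ and $\widetilde P$ be the spectral projectors for their $k$ smallest eigenvalues. Then $\delta\|P-\widetilde P\|\le\|A-\widetilde A\|$ in every unitarily invariant norm.*

*Proof.* Let $[U,U_{\rm c}]$ and $[\widetilde U,\widetilde U_{\rm c}]$ be unitary eigenvector matrices with $P=UU^{\rm H}$ and $\widetilde P=\widetilde U\widetilde U^{\rm H}$. Put $E=A-\widetilde A$, $s=\sin\theta(P,\widetilde P)$ and

$$\delta_1=\max\{0,\lambda_{k+1}(A)-\lambda_k(\widetilde A)\},\qquad \delta_2=\max\{0,\lambda_{k+1}(\widetilde A)-\lambda_k(A)\}.$$

Then $\delta_1+\delta_2\ge2\delta$. By the $\sin\Theta$ theorem for the Ky Fan norms, the singular values of $U_{\rm c}^{\rm H}E\widetilde U$ weakly majorize $\delta_1s$, and those of $U^{\rm H}E\widetilde U_{\rm c}$ weakly majorize $\delta_2s$.

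These two matrices are the off-diagonal blocks of $[U,U_{\rm c}]^{\rm H}E[\widetilde U,\widetilde U_{\rm c}]$. Deleting the diagonal blocks does not increase a unitarily invariant norm [2]. Thus

$$\|E\|\ge\|\mathrm{Diag}(\delta_1s,\delta_2s)\|\ge\frac{\delta_1+\delta_2}{2}\|\mathrm{Diag}(s,s)\|\ge\delta\|P-\widetilde P\|,$$

where the second inequality follows by averaging with $\mathrm{Diag}(\delta_2s,\delta_1s)$. □

**Self-maps of the Grassmann manifold.** The manifold $\mathscr G$ is simply connected, its cohomology lies in even degrees, and its second integral cohomology group is $\mathbb Z$. A continuous map $\phi:\mathscr G\to\mathscr G$ therefore acts on $\mathsf H^2(\mathscr G)$ as multiplication by an integer $m(\phi)$. Let $\psi_m$ denote the endomorphism that multiplies $\mathsf H^{2j}(\mathscr G)$ by $m^j$.

**Lemma 2.** *Let $\phi:\mathscr G\to\mathscr G$ be continuous, and let $m=m(\phi)$.*

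1. (Hoffman [12]) *If $m\ne0$, then either $\phi^*=\psi_m$, or $n=2k$ and the map $P\mapsto I-\phi(P)$ induces $\psi_{-m}$.*
2. (Lin [15]) *If $m=0$, then $\phi^*$ vanishes in all positive degrees.*

The Lefschetz number of $\phi$ is the trace of $\phi^*$ on $\mathsf H^*(\mathscr G)$. If it is nonzero, then $\phi$ has a fixed point. Suppose that at each fixed point $\phi$ has a derivative $J$ with $\det(I-J)\ne0$. Then there are finitely many fixed points, and the Lefschetz number is the sum of the signs of these determinants [4].

## 3 Existence and Uniqueness

Under (1.4), let $\phi(P)$ be the spectral projector of $H(P)$ for its $k$ smallest eigenvalues. The solutions of NEPv (1.1) are the fixed points of $\phi$, and the SCF iteration is $P_i=\phi(P_{i-1})$.

Let $V_*$ be a solution at which $H$ is differentiable. Write

$$H(V_*)=[V_*,V_{\rm c}]\,\mathrm{Diag}(\Lambda,\Lambda_{\rm c})\,[V_*,V_{\rm c}]^{\rm H}$$

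with $[V_*,V_{\rm c}]$ unitary. For $X\in\mathbb C^{\ell\times k}$, let $DH[X]$ be the derivative of $H$ along the tangent vector $V_{\rm c}XV_*^{\rm H}+V_*X^{\rm H}V_{\rm c}^{\rm H}$. The derivative of $\phi$ is the real-linear map $J:X\mapsto Y$ defined by

$$\Lambda_{\rm c}Y-Y\Lambda=-V_{\rm c}^{\rm H}\,DH[X]\,V_*.$$

We call a solution *subcritical* if $H$ is differentiable there and $J$ has no real eigenvalue in $[1,\infty)$. This is weaker than the local convergence criterion of [1], which asks that the spectral radius of $J$ be less than one.

**Theorem 1.** *Let $1\le k<n$ and $\xi,\delta>0$. Let $\mathscr H$ be the class of all $H$ that satisfy (1.2)–(1.4), and define $q_{\min}$ and $q_{\max}$ by (2.1).*

(a) *If $\delta>\xi q_{\max}$, then NEPv (1.1) has a unique solution $P_*$ for every $H\in\mathscr H$, and from any initial point the SCF iterates satisfy*

$$\|P_i-P_*\|_{\rm a}\le(\xi q_{\max}/\delta)^i\,\|P_0-P_*\|_{\rm a}.$$

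*If $\delta<\xi q_{\max}$, then some $H\in\mathscr H$ has at least two solutions.*

(b) *If $\delta>\xi q_{\min}$, then NEPv (1.1) has a solution for every $H\in\mathscr H$, and $\phi$ has Lefschetz number one. If in addition all solutions are subcritical, then there is exactly one.*

(c) *If $\delta\le\xi q_{\min}$, then some $H\in\mathscr H$ has exactly $\binom nk$ solutions, all subcritical. In this case $\mathscr H$ contains an $H$ with no solution if and only if $(n,k)$ is exceptional.*

**Remark 1.** (i) By (b) and (c), every problem in $\mathscr H$ is solvable if and only if $\delta>\xi q_{\min}$ or $(n,k)$ is not exceptional.

(ii) The main assertion is (b). Part (a) is elementary and marks the limit of contraction arguments. Solvability for nonexceptional pairs is a direct consequence of [12, 15]. The maps without fixed points used for (c) are classical [10], as is the deduction of uniqueness from an index count (see [14]).

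Part (b) depends on the following theorem, which is proved in section 4.

**Theorem 2.** *Let $g$ and $h$ be gauges, and let $\phi:\mathscr G\to\mathscr G$ satisfy*

$$d_g(\phi(P),\phi(Q))\le d_h(P,Q)\quad\text{for all }P,Q\in\mathscr G.$$

*If $m(\phi)\neq0$, then $g(x)\le h(x)$ for all $x\in\mathbb R^r$.*

*Proof of Theorem 1.* By Lemma 1 and (1.3),

$$d_\alpha(\phi(P),\phi(Q))\le\frac{\xi}{\delta}\,d_\beta(P,Q). \tag{3.1}$$

(a) Since $d_\beta\le q_{\max}d_\alpha$, the first assertion follows from (3.1) and the Banach fixed-point theorem.

Now let $\delta<\xi q_{\max}$. Choose $x\ge0$ with nonincreasing entries such that $q(x)=q_{\max}$ and $|x|_\infty=\epsilon<1/2$. Choose $Q_0,Q_1\in\mathscr G$ with $\sin\theta(Q_0,Q_1)=x$, and define

$$t(P)=\min\Big\{1,\frac{d_\beta(P,Q_0)}{\beta(x)}\Big\},\qquad H(P)=-\xi q_{\max}\big[(1-t(P))Q_0+t(P)Q_1\big].$$

Then

$$\|H(P)-H(Q)\|_{\rm a}=\xi q_{\max}\,\alpha(x)\,|t(P)-t(Q)|\le\xi\, d_\beta(P,Q).$$

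By Weyl's inequality the gap is at least $\xi q_{\max}(1-2\epsilon)$, which exceeds $\delta$ for small $\epsilon$. Both $Q_0$ and $Q_1$ are solutions.

(b) Suppose that $m(\phi)\ne0$. Theorem 2 and (3.1) give $\alpha\le(\xi/\delta)\beta$, that is, $\delta\le\xi q_{\min}$. This contradicts the hypothesis, so $m(\phi)=0$. By Lemma 2 the Lefschetz number is one, and a solution exists.

At a subcritical solution $\det(I-J)>0$, because the nonreal eigenvalues of $J$ occur in conjugate pairs. If all solutions are subcritical, their number therefore equals the Lefschetz number.

(c) Let $\sigma:\mathscr G\to\mathscr G$ preserve canonical angles, and put $H(P)=-\delta\sigma(P)$. The gap is $\delta$, the SCF map is $\sigma$, and

$$\|H(P)-H(Q)\|_{\rm a}=\delta\, d_\alpha(P,Q)\le\frac{\delta}{q_{\min}}\,d_\beta(P,Q)\le\xi\, d_\beta(P,Q).$$

So $H\in\mathscr H$. We use three choices of $\sigma$.

- Let $\sigma(P)=UPU^{\rm H}$, where $U=\mathrm{Diag}(e^{\mathrm i\omega_1},\dots,e^{\mathrm i\omega_n})$ and $0<\omega_1<\dots<\omega_n<\pi$. The fixed points are the $\binom nk$ coordinate subspaces. At each of them the eigenvalues of $J$ have the form $e^{\pm\mathrm i(\omega_i-\omega_j)}$ with $i\ne j$, so none is real.
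- If $n=2k$, let $\sigma(P)=I-P$. There is no fixed point.
- If $k(n-k)$ is odd, then $n$ is even and $k$ is odd. Take a real orthogonal matrix $S$ with $S^2=-I$, and let $\sigma(P)=S\overline PS^{\rm T}$. A fixed subspace would be invariant under the antilinear map $v\mapsto S\bar v$, whose square is $-I$. It would therefore have even dimension, so there is no fixed point.

Finally, let $(n,k)$ be nonexceptional. By Lemma 2, the Lefschetz number of any continuous self-map is the Gaussian binomial coefficient $\binom nk_m=\sum_j m^j\dim\mathsf H^{2j}(\mathscr G)$. This polynomial in $m$ has nonnegative integer coefficients and constant term one, so its only possible integer root is $-1$. Since $k(n-k)$ is even, its value there is $\binom{\lfloor n/2\rfloor}{\lfloor k/2\rfloor}\ne0$. Hence every $H\in\mathscr H$ has a solution. □

## 4 Stretching of self-maps of the Grassmann manifold

To prove Theorem 2 we apply $\phi$ to cycles of long paths. Section 4.1 determines, for all gauges at once, which homology classes can be represented by paths of a given speed. Section 4.2 describes how $\phi$ acts on these classes.

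### 4.1 Homology of paths with bounded speed

With respect to orthonormal bases of the range and kernel of $P$, a tangent vector at $P\in\mathscr G$ is a matrix $X\in\mathbb C^{\ell\times k}$. We use the standard Riemannian metric $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^{\rm H}Y)$, with norm $|X|$. It has the following properties.

- The injectivity radius is $\pi/2$.
- Parallel transport multiplies $X$ on both sides by unitary matrices.
- If a geodesic $\gamma$ has velocity $X$, then for small $t>0$ the vector $\theta(\gamma(0),\gamma(t))$ is $t$ times the vector of singular values of $X$.

For a gauge $g$, let $g(X)$ be the value of $g$ at the singular values of $X$. This is a norm on each tangent space.

All paths are defined on $[0,1]$. A path has *$g$-speed at most $L$* if it is $L$-Lipschitz for $d_g$. A piecewise geodesic whose velocities satisfy $g(X)\le L$ has this property. Paths with speed bounds $L_1$ and $L_2$ can be concatenated with speed bound $L_1+L_2$, by dividing the time in the ratio $L_1:L_2$.

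Fix $\vartheta\in\mathbb R^k$ with distinct positive entries and $|\vartheta|_1<\pi/2$. For $\nu\in\mathbb Z^k$ put $x_\nu=\vartheta+\pi\nu$, and let $\gamma_\nu(t)$ be the projector onto

$$\operatorname{span}\{\cos(tx_{\nu,j})\,e_j+\sin(tx_{\nu,j})\,e_{k+j}\ :\ 1\le j\le k\}.$$

These geodesics have common endpoints $P_\circ$ and $Q_\circ$, and $g(\dot\gamma_\nu)=g(x_\nu)$. They are all the geodesics from $P_\circ$ to $Q_\circ$, as the singular value decomposition of the initial velocity shows. The endpoints are not conjugate along any of them, since none of the numbers $2\vartheta_i$ and $\vartheta_i\pm\vartheta_j$ $(i\ne j)$ lies in $\pi\mathbb Z$.

Let $\Omega$ be the space of continuous paths from $P_\circ$ to $Q_\circ$. A homology class is *carried* by a set of paths if it lies in the image of the homology of that set.

**Lemma 3** ([3])**.** *The space $\mathsf H_*(\Omega)$ has a basis of homogeneous classes $\Gamma_\nu$, $\nu\in\mathbb Z^k$, with the following property. The class $\Gamma_\nu$ is carried by paths that, on each interval of a finite partition of $[0,1]$, have the form $t\mapsto U\gamma_\nu(t)U^{\rm H}$ with $U$ unitary.*

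*Proof.* Theorems I and II of [3], applied to the action of $K=\mathrm U(k)\times\mathrm U(\ell)$ on $\mathscr G$, attach to each $\gamma_\nu$ a closed manifold of such paths, called its $K$-cycle. They state that these cycles form a basis of the homology modulo two, and of the integral homology if all of them are orientable.

The $K$-cycle of $\gamma_\nu$ is the quotient of a product of closed subgroups of $K$ by a free action of a power of the pointwise stabilizer of $\gamma_\nu$. That stabilizer consists of the matrices $\mathrm{Diag}(D,D,W)$ with $D$ diagonal unitary and $W\in\mathrm U(n-2k)$. It is connected, so the quotient is orientable. □

Let $F_g(L)\subseteq\mathsf H_*(\Omega)$ be the space of classes carried by the paths of $g$-speed at most $L$.

**Lemma 4.** *For every gauge $g$ and every $L>0$,*

$$F_g(L)=\operatorname{span}\{\Gamma_\nu: g(x_\nu)\le L\}.$$

*Proof.* The set $\mathcal S=\{\nu:g(x_\nu)\le L\}$ is finite, and Lemma 3 gives $\Gamma_\nu\in F_g(L)$ for $\nu\in\mathcal S$. It remains to show that $\dim F_g(L)\le\#\mathcal S$.

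*Step 1: smoothing the norm.* Choose $L'>L$ such that $g(x_\nu)>L'$ for all $\nu\notin\mathcal S$. Let $\rho_\epsilon$ be a smooth radial probability density on $\mathbb C^{\ell\times k}$ supported in $|Y|\le\epsilon$, and put

$$f(X)=\int g(X+Y)\rho_\epsilon(Y)\,dY+\epsilon|X|^2.$$

The function $f$ is smooth and depends only on the singular values of $X$. It therefore defines a function on the tangent bundle that is invariant under parallel transport. By the convexity of $g$,

$$f(X)\ge g(X)+\epsilon|X|^2,\qquad \langle\nabla f(X)-\nabla f(Y),X-Y\rangle\ge2\epsilon|X-Y|^2. \tag{4.1}$$

Fix $\epsilon>0$ so small that

$$g(X)\le L+\epsilon\quad\Longrightarrow\quad f(X)<L'. \tag{4.2}$$

*Step 2: a Morse function.* For an integer $M\ge2$, let $B$ be the manifold of sequences $P_0=P_\circ,P_1,\dots,P_M=Q_\circ$ in which consecutive points have Riemannian distance less than $\pi/2$. Each sequence determines a broken geodesic $c\in\Omega$ with $c(i/M)=P_i$. Define smooth functions on $B$ by

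$$E_f(c)=\int_0^1f(\dot c)\,dt,\qquad E_0(c)=\frac12\int_0^1|\dot c|^2\,dt.$$

Let $B'=\{c\in B: E_f(c)\le L'\}$. By (4.1), each segment of a path in $B'$ has length at most $(L'/(\epsilon M))^{1/2}$. Hence $B'$ is compact for large $M$.

Since $f$ is invariant under parallel transport, the first variation of $E_f$ along a field $Z$ is $\int\langle\nabla f(\dot c),\nabla_tZ\rangle\,dt$. Moreover, $\nabla f(\dot c)$ is parallel on each segment. Let $X_i^-$ and $X_i^+$ be the incoming and outgoing velocities at $P_i$. Integration by parts gives

$$\nabla_{P_i}E_f=\nabla f(X_i^-)-\nabla f(X_i^+),\qquad \nabla_{P_i}E_0=X_i^--X_i^+.$$

By (4.1), $|\nabla E_f|\ge2\epsilon|\nabla E_0|$, and the critical points of both functions are exactly the unbroken geodesics.

These critical points are nondegenerate for $E_0$, because the endpoints are not conjugate [16, §§15–16]. So near each of them $|\nabla E_0|$ is bounded below by a positive multiple of the distance to it. The same then holds for $|\nabla E_f|$, and the Hessian of $E_f$ is nonsingular.

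By (4.1) and (4.2), every critical point in $B'$ is some $\gamma_\nu$ with $\nu\in\mathcal S$, and $L'$ is a regular value. The Morse inequalities [16, §5] give

$$\dim\mathsf H_*(B')\le\#\mathcal S.$$

*Step 3: sampling.* Send a path $c\in\Omega$ of $g$-speed at most $L$ to the sequence $P_i=c(i/M)$. We have $g(\sin\theta(P_{i-1},P_i))\le L/M$. For large $M$, uniformly in $c$, the sequence therefore lies in $B$, and the velocities of its segments satisfy

$$g(X)=M\,g(\theta(P_{i-1},P_i))\le L+\epsilon.$$

By (4.2) it lies in $B'$.

The resulting broken geodesic is uniformly close to $c$. Joining the two pointwise by shortest geodesics gives a homotopy that fixes the endpoints and is continuous in $c$. Thus $F_g(L)$ is contained in the image of $\mathsf H_*(B')$, and $\dim F_g(L)\le\#\mathcal S$. □

### 4.2 The loop homology algebra

Let $\Omega_\circ$ be the space of loops at $P_\circ$. Concatenation makes $\mathcal A=\mathsf H_*(\Omega_\circ)$ an algebra, and the diagonal map gives it a coproduct $\Delta$. Appending the geodesic $\gamma_0$ is a homotopy equivalence $\Omega_\circ\to\Omega$, by which we identify $\mathcal A$ with $\mathsf H_*(\Omega)$.

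We use two standard facts from [9]. First, by the Milnor–Moore theorem, $\mathcal A$ is naturally the universal enveloping algebra of its space of primitive elements, and that space is $\pi_*(\Omega_\circ)\otimes\mathbb Q$. Second, the minimal Sullivan model of $\mathscr G$ is

$$\mathbb Q[c_1,\dots,c_k]\otimes\textstyle\bigwedge(u_{\ell+1},\dots,u_n),\qquad dc_i=0,\quad du_j=R_j(c). \tag{4.3}$$

Here $\deg c_i=2i$ and $\deg u_j=2j-1$, and $R_j$ is the relation of degree $2j$ in $\mathsf H^*(\mathscr G)$.

It follows that the primitive elements have a basis

$$z_i\ \ (1\le i\le k),\quad \deg z_i=2i-1;\qquad y_j\ \ (\ell<j\le n),\quad\deg y_j=2j-2.$$

These degrees are distinct. By the Poincaré–Birkhoff–Witt theorem, the monomials

$$z_{i_1}\cdots z_{i_e}\,y_{\ell+1}^{a_{\ell+1}}\cdots y_n^{a_n},\qquad i_1<\dots<i_e, \tag{4.4}$$

form a basis of $\mathcal A$. The *length* of (4.4) is $e+\sum_j a_j$. Let $\mathcal A_N$ be the span of the monomials of length at most $N$, and let $\mathcal A_{-1}=0$. In a product of $N$ generators, the factors commute in the graded sense modulo $\mathcal A_{N-1}$.

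Given a continuous map $\phi:\mathscr G\to\mathscr G$, choose geodesics $p_1$ from $P_\circ$ to $\phi(P_\circ)$ and $p_2$ from $\phi(Q_\circ)$ to $Q_\circ$. Let $T:\mathcal A\to\mathcal A$ be induced by the concatenation

$$c\longmapsto p_1*(\phi\circ c)*p_2. \tag{4.5}$$

Since $\mathscr G$ is simply connected, $T$ is the algebra endomorphism induced by a base-point preserving map homotopic to $\phi$.

**Lemma 5.** *Suppose that $\phi^*=\psi_m$ with $m\neq0$. If the monomial (4.4) has length $N$ and degree $D$, then $T$ multiplies it by $m^{N+(D-e)/2}$.*

*Proof.* Let $\mu$ be an endomorphism of (4.3) that represents $\phi$. In degrees at most $2k$ the model consists of polynomials in the $c_i$ and has no nonzero coboundaries. Hence $\mu(c_i)=m^ic_i$.

It follows that $\mu(u_j)-m^ju_j$ is a cocycle of odd degree. It is therefore a coboundary, and so it is decomposable. The linear part of $\mu$ is dual to the action on rational homotopy groups, so

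$$Tz_i=m^iz_i,\qquad Ty_j=m^jy_j.$$

Adding the exponents gives the result. □

The next lemma relates the two bases of $\mathcal A$.

**Lemma 6.** *Each $z_i$ and each $y_j$ is carried by loops that are $\pi$-Lipschitz for $d_1$. Moreover,*

$$\mathcal A_N=\operatorname{span}\{\Gamma_\nu:|\nu|_1\le N\}. \tag{4.6}$$

*Proof.* For a unit vector $v$ and $|\zeta|=1$, put $U(\zeta,v)=I+(\zeta-1)vv^{\rm H}$. We use the standard cell structures of the unitary groups and Stiefel manifolds [13], which give two facts.

- The map $U:S^1\times\mathbb{CP}^{k-1}\to\mathrm U(k)$ sends $[S^1]\times[\mathbb{CP}^{i-1}]$ to a nonzero class, for $1\le i\le k$.
- Let $Y=\mathbb{CP}^{n-1}/\mathbb{CP}^{\ell-1}$, where $\mathbb{CP}^{\ell-1}$ consists of the lines in the kernel of $P_\circ$. The map $(\zeta,v)\mapsto U(\zeta,v)[e_1,\dots,e_k]$ from the suspension of $Y$ to $\mathbb U^{n\times k}$ is injective on homology.

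*The classes $z_i$.* For a unit vector $v=\sum_{j\le k}v_je_j$ put $v'=\sum_{j\le k}v_je_{k+j}$. Keep the orthogonal complement of $v$ in the range of $P_\circ$ fixed. Move the remaining line along $\cos t\,v+\zeta\sin t\,v'$ for $0\le t\le\pi/2$, and bring it back along $\cos t\,v+\sin t\,v'$. At constant speed this loop is $\pi$-Lipschitz for $d_1$. We obtain a map $S^1\times\mathbb{CP}^{k-1}\to\Omega_\circ$.

The holonomy of the loop in the bundle $\mathbb U^{n\times k}\to\mathscr G$ is $U(\zeta,v)$. So the image of $[S^1]\times[\mathbb{CP}^{i-1}]$ in $\mathcal A$ is nonzero. The loops with $\zeta=1$ retrace themselves, so up to homotopy the map factors through the quotient by $\{1\}\times\mathbb{CP}^{k-1}$. This quotient is a suspension. The image is therefore primitive, and hence is a nonzero multiple of $z_i$.

*The classes $y_j$.* The adjoint of the map in the second fact sends $Y$ to the loop space of $\mathbb U^{n\times k}$, and it too is injective on homology. The space $Y$ has one homology generator in each degree $2j-2$, $\ell<j\le n$. These are primitive because $4\ell>2n-2$. They therefore give nonzero elements of $\pi_{2j-1}(\mathbb U^{n\times k})\otimes\mathbb Q$.

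These elements remain nonzero in $\mathscr G$, since $\pi_{2j-1}(\mathrm U(k))\otimes\mathbb Q=0$ for $j>k$. Thus $y_j$ is carried by the loops

$$t\longmapsto U(e^{2\pi\mathrm it},v)\,P_\circ\,U(e^{2\pi\mathrm it},v)^{\rm H}.$$

The velocity matrix of such a loop has rank at most one and norm $2\pi|P_\circ v|_2\,|(I-P_\circ)v|_2\le\pi$. This proves the first assertion.

*The identity (4.6).* Concatenate at most $N$ of these loops and append $\gamma_0$. By Lemma 4 for the gauge $|\cdot|_1$,

$$\mathcal A_N\subseteq\operatorname{span}\{\Gamma_\nu:|x_\nu|_1\le N\pi+|\vartheta|_1\}=\operatorname{span}\{\Gamma_\nu:|\nu|_1\le N\}.$$

The equality uses $|\vartheta|_1<\pi/2$. The two sides of the inclusion have the same dimension, because

$$\sum_{N\ge0}\dim(\mathcal A_N/\mathcal A_{N-1})\,t^N=\Big(\frac{1+t}{1-t}\Big)^k=\sum_{\nu\in\mathbb Z^k}t^{|\nu|_1}.\qquad\square$$

By Lemma 5, the action of $T$ on monomials of a given length and degree depends only on the number $e$ of odd factors. The following operator lets us remove that dependence at a bounded cost in speed.

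**Lemma 7.** *There is a linear map $\mathcal E:\mathcal A\to\mathcal A$ that preserves the degree and each $\mathcal A_N$, and has the following properties.*

1. *Modulo $\mathcal A_{N-1}$, it multiplies each monomial (4.4) of length $N$ by $e$.*
2. *For every gauge $g$ and every $L>0$, we have $\mathcal E\,F_g(L)\subseteq F_g(L+\pi g(e_1))$.*

*Proof.* Let $\varepsilon_i:\mathcal A\to\mathbb Q$ be the coefficient of the monomial $z_i$ in the basis (4.4). Put

$$\partial_i=(\varepsilon_i\otimes\mathrm{id})\Delta,\qquad \mathcal Ew=\sum_{i=1}^kz_i\,\partial_iw.$$

The generators are primitive, so the coproduct of a monomial is the signed sum over its splittings into two subwords. Hence $\partial_i$ annihilates a monomial that does not contain $z_i$. Otherwise it deletes $z_i$, with the sign incurred by moving $z_i$ to the front. This shows that $\mathcal E$ preserves the degree and each $\mathcal A_N$, and it proves property 1.

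The space $F_g(L)$ is the image of the homology of a subspace of $\Omega$. Therefore $\Delta F_g(L)\subseteq F_g(L)\otimes F_g(L)$, and $\partial_i$ preserves $F_g(L)$. Since $d_g\le g(e_1)d_1$, Lemma 6 shows that left multiplication by $z_i$ maps $F_g(L)$ into $F_g(L+\pi g(e_1))$. This proves property 2. □

### 4.3 Proof of Theorem 2

When $n=2k$, replacing $\phi(P)$ by $I-\phi(P)$ does not affect the hypotheses. By Lemma 2 we may therefore assume that $\phi^*=\psi_m$ with $m\ne0$.

Fix $\nu\in\mathbb Z^k$, and let $N=|\nu|_1$ and $D=\deg\Gamma_\nu$. The class $\Gamma_\nu$ is carried by paths of $h$-speed at most $h(x_\nu)$. Their images under $\phi$ have $g$-speed at most $h(x_\nu)$. By (4.5),

$$T\Gamma_\nu\in F_g\big(h(x_\nu)+C_0\big), \tag{4.7}$$

where $C_0$ accounts for $p_1$ and $p_2$ and does not depend on $\nu$.

Choose a polynomial $p$ with rational coefficients and degree at most $k$ such that

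$$p(e)=m^{-N-(D-e)/2}\qquad\text{for all }0\le e\le k\text{ with }e\equiv D\pmod 2.$$

These include all values of $e$ that occur in degree $D$. We have $\Gamma_\nu\in\mathcal A_N$ by (4.6), so Lemmas 5 and 7 give

$$w:=p(\mathcal E)\,T\Gamma_\nu\equiv\Gamma_\nu\pmod{\mathcal A_{N-1}}.$$

By (4.6) again, the coefficient of $\Gamma_\nu$ in $w$, with respect to the basis of Lemma 3, is one.

On the other hand, (4.7) and Lemma 7 give

$$w\in F_g\big(h(x_\nu)+C\big),\qquad C=C_0+k\pi g(e_1).$$

By Lemma 4, this is possible only if

$$g(x_\nu)\le h(x_\nu)+C. \tag{4.8}$$

Inequality (4.8) holds for all $\nu\in\mathbb Z^k$ with the same $C$. Given $x\in\mathbb R^k$ and $t>0$, choose $\nu$ with $|x_\nu-tx|_\infty\le\pi$. Dividing (4.8) by $t$ and letting $t\to\infty$ gives $g(x)\le h(x)$. □

## 5 Applications

### 5.1 The conditions of Cai, Zhang, Bai and Li

If both norms in (1.3) equal $\|\cdot\|_{\rm ui}$, then $\beta\le\alpha\le2\beta$, and so

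$$\tfrac12\le q_{\min}\le q_{\max}\le1.$$

For the spectral norm, $q\equiv1$. In the next statement, $q_{\min}$ and $q_{\max}$ refer to $\|\cdot\|_{\rm ui}$.

**Theorem 3.** *Assume (1.2), (1.4), and the two Lipschitz-like conditions of [6] with constants $\xi_{\rm ui}$ and $\xi_2$.*

(a) *If $\delta>\min\{\xi_2,q_{\max}\xi_{\rm ui}\}$, then NEPv (1.1) has a unique solution, and SCF converges to it from every initial point.*

(b) *If $\delta>\min\{\xi_2,q_{\min}\xi_{\rm ui}\}$, then a solution exists, and it is unique if all solutions are subcritical.*

*Whenever the inequality in (b) fails, there is a counterexample to its uniqueness assertion. For exceptional $(n,k)$ there is also one to its existence assertion.*

*Proof.* Apply Theorem 1 to each of the two conditions. If the inequality in (b) fails, the functions $H=-\delta\sigma$ in the proof of Theorem 1(c) satisfy both conditions simultaneously. □

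Both thresholds are strictly smaller than the one in (1.5). The table lists the constants for some common norms, including pairs of different norms.

| Norm on $H$ | Norm on $\sin\Theta$ | $q_{\min}$ | $q_{\max}$ |
|---|---|---|---|
| Schatten $p$ | Schatten $p$ | $2^{-1/p}$ | $2^{-1/p}$ |
| Ky Fan $j$, $2\le j\le r$ | Ky Fan $j$ | $1/2$ | $1$ |
| spectral | Frobenius | $1$ | $\sqrt r$ |
| spectral | trace | $1$ | $r$ |
| trace | spectral | $1/(2r)$ | $1/2$ |

In the first row, part (b) of Theorem 1 has the same range as part (a). In the other rows its range is strictly larger when $r\ge2$.

### 5.2 Changes of a single column

**Theorem 4.** *Assume (1.2) and (1.4). Suppose that*

$$\|H(V)-H(\widetilde V)\|_2\le\xi\|\sin\Theta(V,\widetilde V)\|_2$$

*whenever $V,\widetilde V\in\mathbb U^{n\times k}$ differ in only one column. If $\delta>\xi$, then NEPv (1.1) has a solution, and it is unique if all solutions are subcritical. Without the subcriticality assumption, uniqueness holds for $\delta>r\xi$ and can fail for every $\delta<r\xi$.*

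*Proof.* Given two subspaces, choose bases of principal vectors $v_j$ and $\tilde v_j$, so that $v_i^{\rm H}\tilde v_j=0$ for $i\ne j$. Replace $v_j$ by $\tilde v_j$ one column at a time. Every intermediate matrix has orthonormal columns, and the $j$th step has at most one nonzero canonical angle, namely $\theta_j$. Hence

$$\|H(V)-H(\widetilde V)\|_2\le\xi\sum_j\sin\theta_j\quad\text{for all }V,\widetilde V.$$

Conversely, this inequality implies the hypothesis. So the hypothesis is (1.3) with the spectral norm on the left and the trace norm on the right. Theorem 1 applies with $q_{\min}=1$ and $q_{\max}=r$. □

**Example 1.** Consider the mean-field matrix

$$H(P)=H_0+\mathrm{Diag}\big(W\operatorname{diag}(P)\big)-W'\circ P,$$

where $\circ$ is the entrywise product, $H_0$ and $W'$ are Hermitian, and $W$ is real. Suppose that all entries of $W$ and $W'$ have modulus at most $w$. We do not assume that $W$ is symmetric, so $H$ need not be the gradient of an energy.

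If one column moves through an angle $\theta$, the change in $P$ has trace norm $2\sin\theta$ and Frobenius norm $\sqrt2\sin\theta$. The second term of $H$ then changes by at most $2w\sin\theta$ in the spectral norm, and the third by at most $\sqrt2\,w\sin\theta$.

Theorem 4 therefore applies whenever (1.4) holds with $\delta>(2+\sqrt2)w$. This bound is independent of $n$ and $k$. A contraction argument based on the same estimate requires $\delta>r(2+\sqrt2)w$.

## 6 Concluding remarks

For complex NEPv satisfying (1.2)–(1.4), we have found two exact thresholds. The larger one, $\xi q_{\max}$, governs unconditional uniqueness. The smaller one, $\xi q_{\min}$, governs uniqueness under the local subcriticality test, and also existence in the exceptional dimensions.

Several questions remain open. We have not decided unconditional uniqueness at the single value $\delta=\xi q_{\max}$ when $q_{\min}<q_{\max}$. Between the two thresholds the existence proof is not constructive, and it makes no claim about the convergence of SCF. Theorem 1(a) holds with the same proof for real symmetric problems, but our proof of part (b) is specific to complex Grassmann manifolds. Finally, we have kept the uniform gap assumption (1.4) throughout.
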